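\documentclass[reqno,11pt]{amsart}
\usepackage{a4,amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\eps{\varepsilon}
\def\bp{\mathbf{p}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title[Spatial price competition]{Spatial price competition with quadratic transportation cost: uniqueness of the equilibrium and convergence of best responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Several agents divide a compact convex region of $\R^d$ into territories, which are closures of disjoint open sets, and each chooses a price at every point of his territory. The customers have a continuous positive density and minimize price plus transportation cost. For the quadratic cost we prove that, if the agents play best responses in cyclic order, the prices converge uniformly from any initial position to the unique Nash equilibrium. This answers, for that cost, a question of Buttazzo and Carlier. If the density is Lipschitz, the prices at smooth interior points of the border are $O(1/n)$ after $n$ moves, and this order is sharp. For every power of the distance we characterize the pure equilibria, and the mixed or correlated equilibria whose lowest price has finite moments: prices vanish on the border, and each agent solves a monopoly problem on his own territory. For powers larger than one and Lipschitz densities, the equilibrium profits of agents with finitely many stores and bounded prices converge to those of this model as the stores fill the territories.
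\end{abstract}

\maketitle

\section{Introduction}

Several agents (companies, or the governments of neighbouring countries) sell the same product in a region $Q$ of $\R^d$. Agent $i$ controls a territory $A_i$ and fixes a price $p_i(y)\ge0$ at each of its points. The customers are distributed according to a known measure $f$ and buy one unit each. Given a transportation cost $c$, a customer living at $x$ solves
$$\min_i\ \min_{y\in A_i}\big\{c(x,y)+p_i(y)\big\}.$$

Buttazzo and Carlier \cite{BC} proved that an agent has an optimal strategy when the prices outside his territory are frozen. In their last section they raise two problems about the case where all agents are active: to find the Nash equilibria, and to decide whether the prices converge when the agents reoptimize in turn. They compute the equilibrium for the two halves of an interval with the distance cost.

We study both problems in any dimension and for any number of agents. Throughout the paper $Q$ is compact and convex, $f$ has a continuous positive density, and
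$$c(x,y)=\frac{|x-y|^\alpha}{\alpha},\qquad\alpha>0.$$
The territories cover $Q$ and are the closures of disjoint open sets. They need not be connected or smooth. We call {\it border} the set $\Gamma$ of points which belong to at least two of them.

\subsection{The agents move simultaneously}

Suppose that each agent charges zero on his border and, under this constraint, acts as a monopolist towards his own residents. It is easy to check that this is an equilibrium. The difficulty is to show that there are no others. A cheap offer on the border attracts customers of the rival, but it also attracts customers who were paying the agent himself much more in the interior. The second effect may prevail: if a strip around the border is uninhabited there can be a continuum of equilibria (Subsection \ref{strip}).

Theorem \ref{unique} shows that under our assumptions every pure equilibrium has the form above. So does, almost surely, every mixed or correlated equilibrium in which the lowest price has finite moments of all orders. For $\alpha\le1$ and for $\alpha=2$ this leaves exactly one equilibrium. The proof is quantitative. For $\alpha>1$ and a Lipschitz density it shows that, if the agents only have finitely many stores with mesh $\delta$ and prices in a large bounded interval, their expected profits in any correlated equilibrium are within $O(\sqrt\delta)$ of those of the continuous model (Theorem \ref{stores}).

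\subsection{The agents move in turn}

In the iteration proposed in \cite{BC}, the agent who moves solves the optimal pricing problem with the other prices frozen. In that problem he wins all ties, so he obtains every customer who shops on his border just by matching the rival. The iteration may therefore stop at positive border prices, and for $\alpha\le1$ it sometimes does (Subsection \ref{concave}).

Our main result, Theorem \ref{conv}, is that for the quadratic cost every such sequence, with the agents moving in cyclic order, converges uniformly to the Nash equilibrium. The reason is that optimality makes the function $p_i(y)+|y|^2/2$ strictly convex. Many customers of the rival are then almost willing to shop on the border, and a small price cut gains more than it costs. For a Lipschitz density we also prove that the price after $n$ moves is $O(1/n)$ at every border point which lies in only two territories and is touched by a ball contained in one of them (Theorem \ref{rate}). In an explicit example this price is asymptotic to $9/n$.

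\bigskip

The game is a version of Hotelling's model \cite{H} with a continuum of stores, and for $\alpha=2$ it is a competition between screening monopolists of the type considered by Rochet and Chon\'e \cite{RC}. For one-dimensional customers, price equilibria between firms with a continuum of products were studied by Champsaur and Rochet \cite{CR}, to whom the picture of local monopolies constrained by the nearest product of the rival goes back, and by Chade and Swinkels \cite{CS}. In higher dimension there are existence theorems for single-product firms \cite{CN} and, in mixed strategies, for competition in catalogues \cite{MP}. For the classical Bertrand game, uniqueness among correlated equilibria is due to Jann and Schottm\"uller \cite{JS}. We know of no published uniqueness theorem for the present game in dimension $d\ge2$, nor of a convergence theorem for its best response iteration.

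Three tools come from monopoly theory. Lemma \ref{offer} is a localized form of Armstrong's integration along rays \cite{A}. Lemma \ref{second} adapts to best responses the regularity arguments of Carlier and Lachand-Robert \cite{CL} and of Caffarelli and Lions (see McCann, Rankin and Zhang \cite{MRZ}). Theorem \ref{stores} uses the known device of a proportional discount (see Madar\'asz and Prat \cite{MaP}).

Section \ref{form} sets up the game, Sections \ref{secu} and \ref{secc} treat the two problems, and the last two sections contain examples and open questions.

\section{Problem formulation}\label{form}

\subsection{Strategies and profits}

The set $Q\subset\R^d$ is compact and convex, with nonempty interior and diameter $D$. The measure $f=\rho\,dx$ is a probability, with $\rho$ continuous and positive on $Q$. The territories $A_1,\dots,A_N$, $N\ge2$, are the closures of pairwise disjoint nonempty open sets, and their union is $Q$. We set
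$$\Gamma:=\bigcup_{i\ne j}(A_i\cap A_j),\quad\Gamma_i:=\Gamma\cap A_i,\quad E_i:=A_i\setminus\Gamma,\quad v_0(x):=\min_{y\in\Gamma}c(x,y).$$
The set $E_i$ is relatively open in $Q$, contains the interior of $A_i$ and is dense in $A_i$. By connectedness, a segment joining $A_i$ to another territory meets $\Gamma_i$. Hence
\begin{equation}\label{cross}
v_0(x)=\min_{y\in\Gamma_i}c(x,y)=\min_{j\ne i}\ \min_{y\in A_j}c(x,y)\qquad\forall x\in A_i.
\end{equation}
When $\alpha>1$ we write $\Lambda:=D^{\alpha-1}$, which is a Lipschitz constant for $c$ in each variable.

The class $\A_i$ of strategies of agent $i$ consists of the l.s.c.\ functions $p:A_i\to[0,+\infty]$ which are not identically $+\infty$. For $p\in\A_i$ and $x\in Q$ let
$$v_p(x):=\min_{y\in A_i}\{c(x,y)+p(y)\},\qquad H_p(x):=\max_{y\in T_p(x)}p(y),$$
where $T_p(x)$ is the set of minimizers. As in \cite{BC}, $H_p(x)$ is what $x$ pays if he buys from this agent. To a profile $\bp=(p_1,\dots,p_N)$ we associate
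$$v:=\min_iv_{p_i},\qquad w_i:=\min_{j\ne i}v_{p_j},\qquad\theta:=\max_Q(v-v_0)\ge0,$$
together with the {\it posted price} and the {\it effective price}
$$\pi(y):=\min\{p_i(y)\ :\ A_i\ni y\},\qquad P(y):=\max_{x\in Q}\{v(x)-c(x,y)\}.$$
The function $P$ has the modulus of continuity of $c$, and
$$0\le P\le\pi,\qquad v(x)=\min_{y\in Q}\{c(x,y)+P(y)\}.$$

In the simultaneous game ties go to the home agent, following \cite[Section 7]{BC}: a customer $x\in E_i$ buys from agent $i$ whenever $v_{p_i}(x)=v(x)$. In all other cases we divide his demand equally among the cheapest agents. If $\sigma_i(x)$ is the resulting share of agent $i$, the profit of this agent is
$$\Pi_i(\bp):=\int_Q\sigma_iH_{p_i}\,df.$$
An agent who optimizes against frozen prices wins all ties. Accordingly, for a continuous function $w\ge0$ we set
$$J(p,w):=\int_{\{v_p\le w\}}H_p\,df,$$
and we call $p_i$ a {\it best response} in the profile $\bp$ if it maximizes $J(\cdot,w_i)$ on $\A_i$. Notice that $J$ is nondecreasing in $w$ and that $\Pi_i(\bp)\le J(p_i,w_i)=J(p_i,v)$.

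We give $\A_i$ the $\sigma$-algebra generated by the maps $p\mapsto\min_Kp$, with $K$ compact. Then $v_p(x)$ and $H_p(x)=\lim_kk\big(v_p(x)-v_{(1-1/k)p}(x)\big)$ are jointly measurable, so the profits are measurable. A {\it correlated equilibrium} is a random profile such that no agent can increase his expected profit $\E\,\Pi_i$ by replacing $p_i$ with a measurable function of $p_i$. Pure and mixed Nash equilibria are particular cases. We shall require
\begin{equation}\label{moments}
\E\big(\min_Q\pi\big)^k<+\infty\qquad\forall k\ge1.
\end{equation}
This holds for every pure profile, and it implies that $\max_Qv$ has finite moments.

\subsection{Elementary deviations}

We write $a\wedge b$ for $\min(a,b)$. Part (iii) of the next lemma is essentially \cite[Theorem 5.3]{BC}, and we recall its proof.

\begin{lemma}\label{basic}
Let $w\ge0$ be continuous.

{\rm(i)} Let $p\in\A_i$, $\eps\ge0$ and $q=(p-\eps)_+$. Wherever $H_p\ge\eps$ we have $v_q=v_p-\eps$ and $H_q\ge H_p-\eps$. In particular $J(q,w)\ge J(p,w+\eps)-\eps$.

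{\rm(ii)} Suppose that in a profile $\bp$ agent $i$ replaces $p_i$ with $p_i\wedge q$, where $q\in\A_i$. Under either rule for ties, the customers with $v_q<v$ then pay him $H_q$, and the others pay him no less than before.

{\rm(iii)} The functional $J(\cdot,w)$ has a maximizer on $\A_i$. If $w=v_0$, some maximizer vanishes on $\Gamma_i$.

{\rm(iv)} If $p^l$ is a continuous maximizer of $J(\cdot,w^l)$, and $p^l\to p$, $w^l\to w$ uniformly, then $p$ maximizes $J(\cdot,w)$.
\end{lemma}

\begin{proof}
(i) We have $v_q\ge v_p-\eps$, and any $y\in T_p(x)$ with $p(y)\ge\eps$ gives equality at $x$.

(ii) If $v_q(x)<v(x)$, agent $i$ becomes the only cheapest agent, and the optimal locations and their prices are those of $q$. Let $v_q(x)\ge v(x)$. If $v_{p_i}(x)>v(x)$, the agent was receiving nothing from $x$. Otherwise the set of cheapest agents is unchanged, and every point of $T_{p_i}(x)$ remains optimal at the same price.

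(iii) Suppose that continuous strategies $p^l$ converge uniformly to $p$, and that $w^l\to w$ uniformly. Limit points of $T_{p^l}(x)$ belong to $T_p(x)$, so Fatou's lemma gives
\begin{equation}\label{usc}
\limsup_lJ(p^l,w^l)\le J(p,w).
\end{equation}
Given any $p\in\A_i$, let $q(y):=\max_{x\in Q}\{(v_p\wedge w)(x)-c(x,y)\}$ on $A_i$. Then $0\le q\le p\wedge\max w$ and $v_p\wedge w\le v_q\le v_p$. If $v_p(x)\le w(x)$, it follows that $v_q(x)=v_p(x)$ and that $q=p$ on $T_p(x)$. Hence $J(q,w)\ge J(p,w)$. These functions $q$ are bounded and equicontinuous, and they vanish on $\Gamma_i$ if $w=v_0$. We conclude by the Ascoli--Arzel\`a theorem and \eqref{usc}.

(iv) For $q\in\A_i$, $\eps>0$ and large $l$, part (i) gives
$$J(p^l,w^l)\ge J((q-\eps)_+,w^l)\ge J(q,w)-\eps,$$
and we use \eqref{usc}.
\end{proof}

\subsection{The monopoly problems}

For each agent consider the problem
\begin{equation}\label{mono}
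V_i:=\sup\Big\{\int_{A_i}H_p\,df\ :\ p\in\A_i,\ p=0\mbox{ on }\Gamma_i\Big\}.
\end{equation}
This is the first model of \cite{BC} on $A_i$, with the price bound $0$ on $\Gamma_i$ and $+\infty$ elsewhere. We call its solutions {\it competitive} strategies.

\begin{lemma}\label{comp}
Competitive strategies exist, and $V_i=\max_{\A_i}J(\cdot,v_0)$. A competitive strategy gives $\Pi_i\ge V_i$ whatever the other agents do, and every profile satisfies $\Pi_i\le V_i+\theta$. A profile of competitive strategies is a Nash equilibrium, and each of its components is a best response.
\end{lemma}

\begin{proof}
If $x\notin E_i$, then $c(x,\cdot)\ge v_0(x)$ on $A_i$ by \eqref{cross}. Hence for every $p\in\A_i$
\begin{equation}\label{foreign}
H_p=0\quad\mbox{on }\{v_p\le v_0\}\setminus E_i.
\end{equation}
If $p=0$ on $\Gamma_i$, then $v_p\le v_0\le w_i$ on $A_i$, again by \eqref{cross}. So all customers in $E_i$ buy from agent $i$, and $J(p,v_0)=\int_{E_i}H_p\,df=\int_{A_i}H_p\,df$. Together with Lemma \ref{basic}(iii), this proves the first sentence and the lower bound. The upper bound follows from Lemma \ref{basic}(i), since $\Pi_i\le J(p_i,v_0+\theta)\le V_i+\theta$. Finally, if all rivals of agent $i$ are competitive then $w_i\le v_0$, so that $J(\cdot,w_i)\le V_i$ on $\A_i$.
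\end{proof}

\section{The uniqueness result}\label{secu}

\subsection{The effect of a single offer}

In this subsection $\alpha>1$. For any profile the function $v$ is $\Lambda$-Lipschitz. At an interior point $x$ where it is differentiable, every optimal location $z$ satisfies $\nabla v(x)=|x-z|^{\alpha-2}(x-z)$. Thus almost every customer has a unique optimal location $T(x)$, where he pays $H(x):=v(x)-c(x,T(x))$.

For a fixed $y\in Q$ and $t\in\R$ we write
$$G(x):=v(x)-c(x,y),\qquad S_t:=\{x\in Q\ :\ G(x)>t\}.$$
So $\max G=P(y)$, and $S_t$ is the set of customers attracted by an offer at $y$ with price $t$. We also put $\mathcal E(x):=e(x-y,x-T(x))$, where
$$e(a,b):=\frac1{\alpha-1}\Big(\frac{|a|^\alpha}\alpha-\frac{|b|^\alpha}\alpha-|b|^{\alpha-2}b\cdot(a-b)\Big).$$
By strict convexity, the continuous function $e$ is nonnegative and vanishes only for $a=b$. If $\alpha=2$, then $\nabla G=y-T$ and $\mathcal E=|\nabla G|^2/2$.

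Some of the customers in $S_t$ may be paying much more than $t$. The next lemma shows that, on average, they pay little more than $t$ when $t$ is close to $P(y)$.

\begin{lemma}\label{offer}
For every $\eta>0$ there is $\kappa>0$, depending only on $\eta,Q,\rho,\alpha$, such that for every profile, every $y\in Q$ and every $t\in\R$
\begin{equation}\label{key}
\int_{S_t}(H+\mathcal E)\,df\le(t+\eta)f(S_t)+\kappa\int_Q(G-t)_+\,df.
\end{equation}
If $\rho$ is Lipschitz one may take $\eta=0$.
\end{lemma}

\begin{proof}
With $a=x-y$ and $b=x-T(x)$ we have $H-G=(|a|^\alpha-|b|^\alpha)/\alpha$ and $a\cdot\nabla G=|b|^{\alpha-2}b\cdot a-|a|^\alpha$. Therefore
$$H+\mathcal E=G-\frac{(x-y)\cdot\nabla G}{\alpha-1}\qquad\mbox{a.e.}$$
Setting $g=(G-t)_+$ we obtain
$$\int_{S_t}(H+\mathcal E)\,df=tf(S_t)+\int_Qg\,df-\frac1{\alpha-1}\int_Q(x-y)\cdot\nabla g\,df.$$
Let $\tilde\rho\ge0$ be Lipschitz with $|\rho-\tilde\rho|\le\eta'\rho$, where $\eta'=(\alpha-1)\eta/(2D\Lambda)$. Since $|\nabla G|\le2\Lambda$, replacing $\rho$ by $\tilde\rho$ changes the last term by at most $\eta f(S_t)$. The outer normal $\nu$ of the convex set $Q$ satisfies $(x-y)\cdot\nu\ge0$, so the divergence theorem gives
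$$-\int_Q(x-y)\cdot\nabla g\,\tilde\rho\,dx\le\int_Qg\,\mathrm{div}\big((x-y)\tilde\rho\big)\,dx\le C(\tilde\rho)\int_Qg\,df.$$
This proves \eqref{key}. If $\rho$ is Lipschitz we take $\tilde\rho=\rho$.
\end{proof}

\begin{proposition}\label{best}
Let $\alpha>1$, let $p_i$ be a best response in a profile $\bp$, and set $\Omega_i:=\{v_{p_i}=v\}$. With $\eta$ and $\kappa$ as above, for every $y\in A_i$ and $t\in\R$
\begin{equation}\label{opt}
\int_{S_t}\mathcal E\,df+\int_{S_t\setminus\Omega_i}H\,df\le\eta f(S_t)+\kappa\int_Q(G-t)_+\,df.
\end{equation}
Moreover $p_i=P=\pi$ on $A_i$.
\end{proposition}

\begin{proof}
For $t>0$ the agent cannot gain by replacing $p_i(y)$ with $p_i(y)\wedge t$. By Lemma \ref{basic}(ii), $tf(S_t)\le\int_{S_t\cap\Omega_i}H\,df$. This inequality is trivial for $t\le0$. Combining it with \eqref{key} gives \eqref{opt}.

Now take $y\in E_i$ and $t=P(y)-\eps$. Then $f(S_t)>0$, and the mean of $\mathcal E$ on $S_t$ is at most $\eta+\kappa\eps$. Choosing first $\eta$ and then $\eps$ small, we find customers $x_l$ with $G(x_l)\to P(y)$ and $\mathcal E(x_l)\to0$. Hence $T(x_l)\to y$. For large $l$ we have $T(x_l)\in E_i$, and so $p_i(T(x_l))=H(x_l)\to P(y)$. Lower semicontinuity gives $p_i\le P$ on $E_i$, and then on its closure $A_i$. We conclude because $P\le\pi\le p_i$.
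\end{proof}

\subsection{Prices on the border}

We treat at the same time a discrete version of the game. In a {\it game with stores of mesh $\delta$} we have $\alpha>1$, and agent $i$ owns a finite subset of $A_i$ which comes within distance $\delta$ of every point of $A_i$. His prices are $+\infty$ off these stores and lie in $[0,L]$ on them, for a given finite $L\ge\max c$. We put $\omega:=\Lambda\delta$ in this game, and $\omega:=0$ in the original one.

\begin{proposition}\label{border}
Consider a correlated equilibrium of either game satisfying \eqref{moments}. Fix $y\in\Gamma$ and let $X:=(v(x)-c(x,y))_+$, where $x$ has law $f$ and is independent of the profile. For every $\eta>0$ there is $k_0$, depending only on $\eta,Q,\rho,\alpha$, such that
$$(\E X^k)^{1/k}\le8k\omega+4\eta\qquad\forall k\ge k_0.$$
If $\rho$ is Lipschitz one may take $\eta=0$.
\end{proposition}

\begin{proof}
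Let $y\in A_i\cap A_j$ with $i\ne j$, and define $G$ and $S_t$ as before. We claim that for every $t>0$
\begin{equation}\label{tail}
2t\,\PP(X>t+2\omega)\le(t+\eta)\,\PP(X>t)+\kappa\,\E(X-t)_+.
\end{equation}

Suppose first that $\alpha>1$. Let agent $i$ cap his price by $t+\omega$ at a store nearest to $y$ (at $y$ itself in the original game). By Lemma \ref{basic}(ii) he loses nothing outside $S_t$, and he receives at least $t$ on $S_{t+2\omega}$. His gain is thus at least
$$tf(S_{t+2\omega})-\int_{S_t}\sigma_iH\,df.$$
The same holds for agent $j$. Both expected gains are nonpositive, and \eqref{tail} follows by adding them and using \eqref{key}.

If $\alpha\le1$ the cost is a metric. For each agent $l$ consider the deviation $p_l\wedge q_l$, where $q_l=t+c(\cdot,y)$ on $A_l$. We have $v_{q_l}(x)\ge t+c(x,y)$, with equality if $A_l$ contains $x$ or $y$. So no deviation loses anything outside $S_t$. A customer $x\in S_t$ pays $t+c(x,y)$ under the deviation of an agent whose territory contains $x$, and at least $t$ under the deviation of a different agent, chosen in $\{i,j\}$. Before, he was paying at most $v(x)$ in total. The sum of the $N$ gains is therefore at least $\int_{S_t}(2t-G)\,df$. This gives \eqref{tail} with $\eta=0$ and $\kappa=1$.

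Multiplying \eqref{tail} by $kt^{k-2}$ and integrating over $t>0$ we find
$$2\,\E(X-2\omega)_+^k\le\Big(1+\frac\kappa{k-1}\Big)\E X^k+\frac{k\eta}{k-1}\,\E X^{k-1}.$$
Let $k\ge2\kappa+2$ and $a=(\E X^k)^{1/k}$, which is finite by \eqref{moments}. Convexity and the inequalities of Minkowski and H\"older give
$$2a^k-4k\omega a^{k-1}\le2(a-2\omega)_+^k\le\tfrac32a^k+2\eta a^{k-1},$$
that is $a\le8k\omega+4\eta$.
\end{proof}

\subsection{Equilibria}

We can now characterize the equilibria of the original game.

\begin{theorem}\label{unique}
Under the assumptions of Section \ref{form}, for every $\alpha>0$ the pure Nash equilibria are exactly the profiles of competitive strategies. Every correlated equilibrium satisfying \eqref{moments} is almost surely such a profile, and gives the profit $V_i$ to agent $i$. If $\alpha\le1$ or $\alpha=2$ there is exactly one such profile; for $\alpha\le1$ it is $p_i=v_0|_{A_i}$.
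\end{theorem}

\begin{proof}
We first show that every maximizer $p$ of $J(\cdot,v_0)$ on $\A_i$ vanishes on $\Gamma_i$, and hence is competitive. If $\alpha>1$, let every rival $j$ charge $0$ on $\Gamma_j$ and $+\infty$ elsewhere. Then $w_i=v_0$, so $p$ is a best response. Proposition \ref{best} gives $p=\pi=0$ on $\Gamma_i$.

If $\alpha\le1$, the strategy $v_0|_{A_i}$ collects $v_0(x)$ from every $x\in E_i$, by the triangle inequality. In view of \eqref{foreign}, a maximizer $p$ must then satisfy $H_p=v_p=v_0$ a.e.\ on $E_i$. These customers pay no transportation cost, so $p=v_0$ a.e.\ on $E_i$, and $p\le v_0$ on $A_i$ by lower semicontinuity. By continuity of $v_p$ we also have $p\ge v_p=v_0$ on $A_i$. Thus $p=v_0|_{A_i}$, which proves the last assertion as well.

Consider now a correlated equilibrium satisfying \eqref{moments}. Proposition \ref{border} gives $\E X\le4\eta$ for every $\eta>0$. Hence, for each $y\in\Gamma$, almost surely $v\le c(\cdot,y)$ on $Q$. Using a countable dense subset of $\Gamma$ we get $v\le v_0$ almost surely, and so
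$$\Pi_i\le J(p_i,v)\le J(p_i,v_0)\le V_i.$$
On the other hand $\E\,\Pi_i\ge V_i$, since the agent can deviate to a fixed competitive strategy. Equality therefore holds almost surely, and $p_i$ is competitive. The converse is contained in Lemma \ref{comp}.

It remains to prove uniqueness for $\alpha=2$. For this cost every profile satisfies
$$\sum_i\Pi_i=I(v):=\int_Q\Big(v-\frac12|\nabla v|^2\Big)\,df.$$
Let $\B$ be the convex set of functions $0\le v\le v_0$ such that $|x|^2/2-v$ is a supremum of affine functions with slopes in $Q$. Each $v\in\B$ is generated by the profile $p_i=P|_{A_i}$, so $I(v)\le\sum_iV_i$ by Lemma \ref{comp}. A competitive profile generates an element of $\B$ for which equality holds. The maximizer of $I$ on $\B$ is unique, because $I$ is strictly concave in $\nabla v$ and all elements of $\B$ vanish on $\Gamma$. Finally $v$ determines the competitive profile, since $p_i=P|_{A_i}$ by Lemma \ref{comp} and Proposition \ref{best}.
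\end{proof}

For $\alpha=2$ we denote the equilibrium by $\bp^*$, and the associated functions by $v^*$ and $P^*$.

\subsection{Finitely many stores}

If no two agents share a store, the profits in the discrete game are continuous, because almost every customer has a unique optimal location. Mixed equilibria then exist, as in every game with compact metric strategy sets and continuous payoffs \cite{G}. The next theorem applies to all of them.

\begin{theorem}\label{stores}
Let $\alpha>1$ and let $\rho$ be Lipschitz. Every correlated equilibrium of a game with stores of mesh $\delta\le1/4$ satisfies
$$\E\,\theta\le C\delta\log(1/\delta),\qquad|\E\,\Pi_i-V_i|\le C\sqrt\delta,$$
where $C$ depends only on $Q,\rho,\alpha$. If $\alpha=2$, then $\|v-v^*\|_\infty\to0$ in probability along any sequence of such equilibria with $\delta\to0$.
\end{theorem}

\begin{proof}
Take a $\delta$-net $Y\subset\Gamma$ with at most $C\delta^{-d}$ points. For some $y\in Y$, the inequality $v-c(\cdot,y)\ge\theta-3\omega$ holds on the part of $Q$ within distance $\delta$ of a maximum point of $v-v_0$. This set has measure at least $\delta^d/C$. By Proposition \ref{border},
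$$\E(\theta-3\omega)_+^k\le C\delta^{-2d}(8k\omega)^k.$$
The choice $k=k_0+\log(1/\delta)$ gives the first estimate. The upper bound for $\E\,\Pi_i$ then follows from Lemma \ref{comp}.

For the lower bound let $p$ be a competitive strategy. By Lemma \ref{comp} and Proposition \ref{best} it is $\Lambda$-Lipschitz and bounded by $\max c$. Put $q=(1-\sqrt\delta)p$ on the stores of agent $i$. Comparing with a store close to the point where $x$ pays $H_p(x)$, we find for every $z\in T_q(x)$
$$v_p(x)-\sqrt\delta\,p(z)\le v_q(x)\le v_p(x)-\sqrt\delta\,H_p(x)+2\omega.$$
Hence $H_q\ge H_p-C\sqrt\delta$, and $v_q\le v_0+2\omega$ on $E_i$. By Lemma \ref{basic}(i) and \eqref{cross}, the strategy $(q-2\omega)_+$ collects at least $H_q-2\omega$ on $E_i$ whatever the rivals do. So $\E\,\Pi_i\ge V_i-C\sqrt\delta$.

Let $\alpha=2$. The random variables $\theta$ and $I(v^*)+N\theta-I(v)$ are nonnegative, and their expectations tend to zero. It is then enough to show that $v^l\to v^*$ uniformly for every deterministic sequence of profiles with $\theta^l\to0$ and $I(v^l)\to I(v^*)$. The functions $v^l$ are bounded and equi-Lipschitz. Their uniform limit points belong to $\B$ and maximize $I$, by lower semicontinuity of the Dirichlet integral. They are therefore equal to $v^*$.
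\end{proof}

\section{The convergence result}\label{secc}

In this section $\alpha=2$. Starting from any profile $\bp^0$, a {\it best response sequence} $(\bp^n)$ is obtained as follows. At step $n\ge1$ the agent $i\equiv n\pmod N$ replaces his strategy with any best response, and the others keep theirs. We write $v^n,\pi^n,P^n$ for the functions associated to $\bp^n$.

For $N=2$ this is the iteration of \cite[Section 7]{BC}, with nonnegative prices. The admissible class of \cite{BC} also asks for lower semicontinuity across the border, which means that the mover does not charge more than his rival there. By Proposition \ref{best} this holds automatically.

\subsection{Convexity of best responses}

For any profile the functions $G$ are concave, $G$ and $P$ are $D$-Lipschitz, and
\begin{equation}\label{U}
U(y):=P(y)+\frac{|y|^2}2=\max_{x\in Q}\Big\{x\cdot y+v(x)-\frac{|x|^2}2\Big\}
\end{equation}
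is convex. For every $x\in\R^d$, the function $c(x,\cdot)+P$ differs from $U$ by an affine function.

\begin{lemma}\label{second}
Let $p_i$ be a best response in a profile $\bp$. If $y\in A_i$, $\xi\ne0$ and $y\pm\xi\in Q$, then
$$\Delta:=U(y+\xi)+U(y-\xi)-2U(y)>0.$$
If $\rho$ is Lipschitz, then $\Delta\ge2\mu|\xi|^2$ with $\mu>0$ depending only on $Q$ and $\rho$.
\end{lemma}

\begin{proof}
Let $t=P(y)-\eps$ with $\eps>0$, and set $S=S_t$ and $g=(G-t)_+$. For $x\in S$ the two numbers
$$r_\pm:=c(x,y\pm\xi)+P(y\pm\xi)-v(x)$$
are nonnegative, and their sum is $2(P(y)-G(x))+\Delta\le2\eps+\Delta$. Their difference is $-2x\cdot\xi$ up to a constant. So $S$ lies in a slab of width $\ell=(2\eps+\Delta)/|\xi|$.

Extend $g$ by zero outside $Q$. Integrating across the slab and using the trace inequality on $Q$, we get
$$\int_Qg\,dx\le\ell\,|Dg|(\R^d)\le C\ell\int_Q(|\nabla g|+g)\,dx.$$
By concavity, $g\ge\eps/2$ on the image of $S$ under the homothety of ratio $1/2$ centered at a maximum point of $G$. The left-hand side is thus at least $2^{-d-1}\eps|S|$. By \eqref{opt}, $\int_S|\nabla G|^2dx\le C(\eta+\kappa\eps)|S|$. The Cauchy--Schwarz inequality now gives
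$$|\xi|\le C\Big(2+\frac\Delta\eps\Big)\big(\sqrt{\eta+\kappa\eps}+\eps\big),$$
with $C$ independent of $\eta$. If $\Delta=0$, we reach a contradiction by letting $\eps\to0$ and then $\eta\to0$. If $\rho$ is Lipschitz we take $\eta=0$ and $\eps=\Delta$, and use $\Delta\le3D^2$.
\end{proof}

In particular $P^*+|\cdot|^2/2$ is strictly convex on $Q$.

\subsection{Convergence}

The border prices are easily seen to decrease. The main point is that their limit is zero.

\begin{theorem}\label{conv}
Under the assumptions of Section \ref{form} and for $\alpha=2$, every best response sequence converges to the unique Nash equilibrium: $p_i^n\to p_i^*$ uniformly on $A_i$ for every $i$.
\end{theorem}

\begin{proof}
{\it Step 1: the border prices converge.} Let $y\in\Gamma$. When an agent whose territory contains $y$ moves, his new price is the lowest one at $y$, by Proposition \ref{best}. The next such move is made by a different agent, so this price is still posted after that move. Therefore
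\begin{equation}\label{monot}
\pi^{n+1}\le\pi^n\quad\mbox{on }\Gamma\qquad\forall n\ge N.
\end{equation}
Let $\varphi$ be the limit of $\pi^n$ on $\Gamma$. If $m$ is the time of the last move of agent $i$ up to time $n$, then $p_i^n=\pi^m=P^m$ on $A_i$. So $p_i^n\to\varphi$ on $\Gamma_i$, and for $n\ge N$ the functions $p_i^n$ are $D$-Lipschitz and uniformly bounded.

Take any sequence $n_l\to\infty$. After extraction, $n_l$ is constant modulo $N$ and $\bp^{n_l+m}$ converges uniformly for every $m\in\mathbb Z$. By Lemma \ref{basic}(iv) the limits form a best response sequence indexed by $\mathbb Z$, in which all agents always charge $\varphi$ on the border. It suffices to prove that this sequence is constantly equal to $\bp^*$. In the rest of the proof all the notation refers to it. Its posted prices are continuous on $Q$.

\smallskip
{\it Step 2: at every time $m$ the function $W=\pi^m+|\cdot|^2/2$ is strictly convex.} Take a nontrivial segment in $Q$, and consider the agents whose territories meet its relative interior. Their territories cover the closed segment. Let $j$ be the last of them to have moved, at a time $m'\le m$. None of them has changed his prices since then. So $U^{m'}\le W$ on the segment, with equality at a point $z\in A_j$ of its relative interior.

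By Lemma \ref{second}, the convex function $U^{m'}$ is not affine on the segment. It therefore lies strictly below its chord at $z$, and so does $W$. We have shown that $W$ lies strictly below each of its chords at some point. If $W$ exceeded a chord somewhere, a maximal interval on which it does so would contradict this property. Hence $W$ is convex. By the same property it is affine on no segment.

\smallskip
{\it Step 3: every location has a customer.} By Step 2, at time $m$ every $x\in Q$ has a unique optimal location $T(x)$, and $T$ is continuous. Let $z\in E_j$, let $m'\le m$ be the time of the last move of agent $j$, and let $x$ attain the maximum which defines $P^{m'}(z)$. Then $z$ minimizes $c(x,\cdot)+P^{m'}$. Near $z$ this function coincides with the convex function $c(x,\cdot)+\pi^m$, so $T(x)=z$. Since $\bigcup_jE_j$ is dense, $T(Q)=Q$.

\smallskip
{\it Step 4: $\varphi=0$.} Suppose that $\varphi(y)>0$ at a point $y\in A_i\cap A_j$, $i\ne j$, and consider a time at which agent $i$ moves. The set $K=T^{-1}(y)$ is nonempty and compact. It is convex, being defined by inequalities which are affine in $x$. The Lipschitz function $\psi:=v_{p_i}-v\ge0$ vanishes exactly where $T(x)\in A_i$. By compactness and uniqueness of the optimal location,
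$$\varrho(\eps):=\max\big\{|z-T(x)|\ :\ x,z\in Q,\ c(x,z)+\pi(z)\le v(x)+\eps\big\}\to0\quad\mbox{as }\eps\to0.$$
For a.e.\ $x$ we have $\nabla\psi(x)=T(x)-z$ with $z\in T_{p_i}(x)$. Thus $|\nabla\psi|\le\varrho(\eps)$ a.e.\ on $\{\psi\le\eps\}$.

Let $O$ be the convex open set of interior points of $Q$ at distance less than $r$ from $K$. For a small fixed $r$ and all small $\eps$ we have $H_{p_i}\ge\varphi(y)/2$ on $O\cap\{\psi\le\eps\}$. Since $p_i$ is a best response, Lemma \ref{basic}(i) gives
$$\frac{\varphi(y)}2\,f\big(O\cap\{0<\psi\le\eps\}\big)\le J(p_i,w_i+\eps)-J(p_i,w_i)\le\eps.$$
Consequently the functions $\chi_\eps=(\psi/\eps)\wedge1$ satisfy
$$\int_O|\nabla\chi_\eps|\,df\le\frac{2\varrho(\eps)}{\varphi(y)}\to0.$$
Their limit, the characteristic function of $\{\psi>0\}$, is then a.e.\ constant on $O$.

However, $y$ is a limit of points of $E_i$ and of points of $E_j$. By Step 3 these points have preimages under $T$, and the preimages approach $K$. So the open sets $O\cap T^{-1}(E_i)$ and $O\cap T^{-1}(E_j)$ are both nonempty. We have $\psi=0$ on the first and $\psi>0$ on the second, a contradiction.

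\smallskip
{\it Step 5: conclusion.} All prices vanish on the border, so $w_i\le v_0$ at all times. When agent $i$ moves, Lemma \ref{comp} gives $V_i\le J(p_i,w_i)\le J(p_i,v_0)$. His strategy is therefore competitive, and it equals $p_i^*$ by Theorem \ref{unique}.
\end{proof}

\subsection{Speed of convergence}

For $R>0$, let $\Gamma(R)$ be the set of points $y\in\Gamma$ with the following two properties: the closed ball $\overline B(y,R)$ meets only two territories, and $y$ lies on the boundary of a ball of radius $R$ contained in one of them. Any compact subset of the interior of $Q$ along which $\Gamma$ is a $C^2$ hypersurface is contained in some $\Gamma(R)$.

\begin{theorem}\label{rate}
Let $\alpha=2$ and let $\rho$ be Lipschitz. For every best response sequence and every $R>0$ there is a constant $C$ such that
$$p_i^n(y)\le\frac Cn\qquad\forall n\ge N,\quad\forall i,\quad\forall y\in\Gamma(R)\cap A_i.$$
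\end{theorem}

The proof follows a point $z$ at a small distance $s$ from the border. After its owner has moved, some customer prefers $z$ to the nearby border by an amount of order $s$. The neighbour then removes half of this advantage, unless the border price is already $O(\sqrt s)$.

\begin{proof}
Fix $y\in\Gamma(R)$. Let $A_i,A_j$ be the two territories which meet $\overline B(y,R)$, with the open ball $B=B(o,R)\subset A_j$ and $y\in\partial B$. Put $\Gamma'=\Gamma\cap\overline B(y,R)\subset A_i\cap A_j$.

By Theorem \ref{conv} and the strict convexity of $P^*+|\cdot|^2/2$, there are $\tau>0$ and $n_0\ge N$ such that for $n\ge n_0$ we have $|v^n-v^*|\le\tau$ and
\begin{equation}\label{loc}
\mathrm{diam}\,\big\{\zeta\in Q\ :\ c(x,\zeta)+\pi^n(\zeta)\le v^*(x)+3\tau\big\}<R/2\qquad\forall x\in Q.
\end{equation}
We only consider times $n\ge n_0$. For $0<s\le(R/2)\wedge(\tau/D)$ let $z=y+s(o-y)/R$, and define
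$$u^n(x):=\big(v^*(x)+3\tau\big)\wedge\min_{\zeta\in\Gamma'}\{c(x,\zeta)+\pi^n(\zeta)\},\qquad\Phi_n:=\max_{x\in Q}\{u^n(x)-c(x,z)\}.$$
By \eqref{monot}, $\Phi_n$ is nonincreasing. Since $v^n\le u^n\le c(\cdot,y)+\pi^n(y)$, we have $P^n(z)\le\Phi_n\le\pi^n(y)+Ds$. When agent $i$ moves, $P^n(y)=\pi^n(y)$, and so
\begin{equation}\label{close}
|\Phi_n-\pi^n(y)|\le Ds.
\end{equation}
Set $\beta=\mu\wedge\frac{\tau}{2RD}$ and $\gamma=\beta R/8$, with $\mu$ given by Lemma \ref{second}. The constants below do not depend on $y$, $s$ or the time.

\smallskip
{\it Step 1: if agent $j$ moves at time $m$, then $\Phi_m\ge P^m(z)+8\gamma s$.} Let $x_1$ attain the maximum which defines $P^m(z)$. The convex function $r=c(x_1,\cdot)+P^m-v^m(x_1)$ is nonnegative and vanishes at $z$. By Lemma \ref{second}, $r-\mu|\cdot|^2$ is convex on $\overline B$, so $r(\zeta)\ge\beta|\zeta-z|^2$ there. For $\zeta\in\partial B$,
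$$|\zeta-z|^2-2(o-z)\cdot(\zeta-z)=R^2-|o-z|^2\ge Rs.$$
Put $x=x_1+2\beta(o-z)$. The convex function of $\zeta$
$$c(x,\zeta)+P^m(\zeta)-c(x,z)-P^m(z)=r(\zeta)-2\beta(o-z)\cdot(\zeta-z)$$
vanishes at $z$ and is at least $\beta Rs$ on $\partial B$. It is therefore at least $\beta Rs$ on $Q\setminus B$, which contains $\Gamma'$.

The point $x$ belongs to $Q$. Otherwise there would be a direction $\nu$ with $x\cdot\nu>\max_{x'\in Q}x'\cdot\nu$, and by \eqref{U} the function above would decrease from $z$ to $\partial B$ in the direction $\nu$. Finally,
$$v^*(x)+3\tau-c(x,z)\ge P^m(z)-D|x-x_1|+2\tau\ge P^m(z)+\beta Rs.$$
So $u^m(x)-c(x,z)\ge P^m(z)+\beta Rs$, as claimed.

\smallskip
{\it Step 2: let $n$ be the time of the first move of agent $i$ after $m$. If $\Phi_n\ge P^m(z)+4\gamma s$, then $b:=\pi^n(y)\le C_1\sqrt s$.} Recall that $p_j^n=P^m$ on $A_j$ and $p_i^n=P^n=\pi^n$ on $A_i$. The functions
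$$G=v^n-c(\cdot,y),\qquad G_i=v_{p_i^n}-c(\cdot,y)$$
are concave, and $G\le G_i\le b=\max G$. Let $x_2$ attain $\Phi_n$, and put
$$a:=c(x_2,z)+P^m(z)-c(x_2,y).$$

We claim that $v_{p_i^n}(x_2)\ge u^n(x_2)$. If not, $c(x_2,\cdot)+\pi^n<u^n(x_2)$ both at $z$ and at some $\zeta\in A_i$. By \eqref{loc} the segment $[z,\zeta]$ lies in $B(y,R)$, so it meets $\Gamma'$. By convexity $c(x_2,\cdot)+P^n<u^n(x_2)$ on this segment. Since $P^n=\pi^n$ on $\Gamma'$, this contradicts the definition of $u^n$. The claim gives
\begin{equation}\label{levels}
a+4\gamma s\le G_i(x_2)\le b\le P^m(y)\le a+2Ds.
\end{equation}
In particular $\lambda:=\gamma/D\le1/2$. Consider the sets
\begin{gather*}
S=\{G>a\},\qquad S'=\{G\ge a+3\gamma s\},\\
F=\{a+\gamma s<G<a+2\gamma s,\ G_i\ge a+3\gamma s\}.
\end{gather*}
The customers in $F$ belong to $S$ and do not buy from agent $i$. We shall prove that $|F|\ge\sqrt s\,|S|/C$.

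By concavity and \eqref{levels}, $S'$ contains a homothetic copy of $S$ of ratio $\lambda/2$. Let $x\in S'$. Then $G_i\ge a+3\gamma s$ on the whole segment $[x_2,x]$. On the other hand, the price $P^m(z)$ is posted at $z$, so that $G(x')\le a+s|x'-x_2|$ for every $x'\in Q$. Hence $G\le a+\gamma s$ at $x_2+\lambda(x-x_2)$. Between this point and $x$ the function $G$ crosses all the levels from $a+\gamma s$ to $a+2\gamma s$, and so for a.e.\ $x\in S'$
$$\gamma s\le D\int_\lambda^1\big(\mathbf 1_F|\nabla G|\big)\big(x_2+t(x-x_2)\big)\,dt.$$
Integrating over $S'$ and changing variables we obtain
\begin{equation}\label{flux}
s|S|\le C\int_F|\nabla G|\,dx.
\end{equation}

Next we bound $\nabla G$ on $F$. Let $x\in F$ be an interior point of differentiability, with optimal location $T$, so that $\nabla G(x)=y-T$. For $l=m,n$ consider the convex functions
$$r_l:=c(x,\cdot)+P^l-v^n(x).$$
Both are at most $2Ds$ at $y$, by \eqref{levels}. In particular $|T-y|<R/2$, by \eqref{loc}. Since $r_n(T)=0$, we have $r_n\le\gamma s$ on the segment $\Sigma=[T,T+\lambda(y-T)/2]$. On $A_i$ instead $r_n\ge G_i(x)-G(x)>\gamma s$. So $\Sigma$ misses $A_i$ and lies in $E_j$, where the posted price is $P^m$. It follows that $r_m(T)=0$ and that $0\le r_m\le\gamma s$ on $\Sigma$. Lemma \ref{second}, applied at time $m$ to the midpoint of $\Sigma$, gives $|T-y|\le C\sqrt s$.

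With \eqref{flux} this proves $|F|\ge\sqrt s\,|S|/C$. It also shows that almost every customer in $F$ pays $P^m(T)\ge b-C\sqrt s$. Inequality \eqref{opt}, with $t=a$ and $\eta=0$, now yields
$$(b-C\sqrt s)\,f(F)\le2\kappa Ds\,f(S).$$
Since $f(S)>0$, we conclude that $b\le C_1\sqrt s$.

\smallskip
{\it Step 3: iteration.} Let $b_0\ge b_1\ge\dots$ be the values of $\pi^n(y)$ at the successive moves of agent $i$ after $n_0$. There is $\eps_0>0$ such that $s=(\eps/C_1)^2$ is admissible for all $\eps\le\eps_0$. Suppose that $b_k\le2\eps$ and $b_l>\eps$ for some $l>k$. By Steps 1 and 2, $\Phi$ decreases by at least $4\gamma s$ in each of the $l-k$ rounds in between. By \eqref{close},
$$4\gamma s\,(l-k)\le\eps+2Ds,$$
so $l-k\le C/\eps$.

By Theorem \ref{conv} we may enlarge $n_0$, independently of $y$, so that $b_0\le\eps_0$. Summing the previous bound over $\eps=\eps_0/2,\dots,\eps_0/2^h$, we see that $b_k\le2^{-h}\eps_0$ for $k\ge C2^h$. Hence $\pi^n(y)\le C/n$. Since both $p_i^n(y)$ and $p_j^n(y)$ are at most $\pi^{n-N}(y)$ for $n\ge2N$, the theorem follows.
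\end{proof}

\section{Examples}

\subsection{The quadratic cost on an interval}\label{interval}

Let $\alpha=2$, $Q=[-1,1]$, $A_1=[0,1]$, $A_2=[-1,0]$, and let $f$ be uniform. Set $\bar p(y)=|y|/2-y^2/4$, the monopoly price found in \cite[Section 3.3]{BC}. Suppose that agent 2 charges $b+\bar p$ with $0<b\le9/4$. Then
$$x^2/2-w_1(x)=-b+(-x-1/2)_+^2,$$
which is nonincreasing. For $p\in\A_1$ the function $u=x^2/2-v_p$ is nondecreasing, and $H_p=xu'-(u')^2/2-u$ a.e. So agent 1 serves an interval $[\xi,1]$, if he serves anybody, and an integration by parts gives
$$2J(p,w_1)=-u(\xi)(1-\xi)+\int_\xi^1\Big((2x-1)u'-\frac{(u')^2}2\Big)dx.$$
The integral is maximal exactly when $\xi\le1/2$ and $u'=(2x-1)_+$. The first term is at most $\big(b-(-\xi-1/2)_+^2\big)(1-\xi)$, whose only maximum point is $\xi=-1/2-t$ with $3t(1+t)=b$, $t>0$. Both bounds are attained by $p=b-t^2+\bar p$. Since the equality conditions determine $v$, this is the only best response, by Proposition \ref{best}.

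By symmetry, the agent who moves at step $n$ charges $b_n+\bar p$, where
$$b_{n+1}=b_n-t_n^2,\qquad3t_n(1+t_n)=b_n.$$
The sequence $b_n$ is positive and decreases to zero, and $1/b_{n+1}-1/b_n\to1/9$. Thus $P^*=\bar p$ and
$$b_n\sim 9/n.$$

On the cube $[-1,1]^d$, divided by $\{x_1=0\}$, the same prices as functions of $y_1$ are still best responses. Indeed, on the line through $(0,x')$ parallel to the first axis, any strategy $p$ earns at most as much as the one-dimensional strategy $y_1\mapsto\min_{y'}\{p(y_1,y')+|x'-y'|^2/2\}$. The order $1/n$ in Theorem \ref{rate} is therefore sharp in every dimension.

\subsection{An uninhabited border}\label{strip}

Keep the same interval and territories, but let $f$ be, up to normalization, the Lebesgue measure on $\{3/4\le|x|\le1\}$. For $0\le b\le1/8$ let both agents charge
$$b+\tfrac34|y|+\tfrac14\big(|y|-\tfrac12\big)_+^2-\tfrac12y^2.$$
Then $x^2/2-w_1(x)=-b+t/2+t^2$ with $t=(-x-3/4)_+$. The computation above bounds the profit of any deviation of agent 1 by
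$$\max_{t\ge0}\Big(b-\frac t2-t^2\Big)\Big(\frac14+t\Big)+\int_{3/4}^1\frac{(2x-1)^2}2\,dx=\frac b4+\int_{3/4}^1\frac{(2x-1)^2}2\,dx,$$
and this is his current profit. Each of these profiles is thus a Nash equilibrium made of best responses, with border price $b$. The positivity of $\rho$ cannot simply be dropped from Theorems \ref{unique} and \ref{conv}.

\subsection{Concave costs}\label{concave}

Let $N=2$ and $\alpha\le1$, and let both agents charge $b+v_0$ for a constant $b>0$. By the triangle inequality $v_{p_1}=v_{p_2}=b+v_0$ on $Q$. If agent $i$ wins all ties, he receives from each customer $x$ the largest possible amount $b+v_0(x)-\min_{A_i}c(x,\cdot)$. So the iteration can remain at this profile, which by Theorem \ref{unique} is not a Nash equilibrium. Hence Theorem \ref{conv} fails for these costs. For the distance cost a weaker statement holds.

\begin{proposition}
If $N=2$ and $\alpha=1$, every best response sequence converges uniformly to a profile in which both strategies are best responses.
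\end{proposition}

\begin{proof}
We use the reduction to border values of \cite[Section 6.1]{BC}. Let $p_i$ be a best response, and set $q(z)=\min_{y\in\Gamma}\{v(y)+|z-y|\}$ on $A_i$. The function $v$ is $1$-Lipschitz, and every segment between the two territories meets $\Gamma$. Hence $v\le q\le w_i$ on $A_i$, $q=v$ on $\Gamma$, and $v_q\ge v$ on $Q$.

With the strategy $q$, each $x\in A_i$ pays $q(x)\ge v(x)$. A customer $x\notin A_i$ who was buying from agent $i$ at $z$ can now buy at a point $y\in[x,z]\cap\Gamma$, with the same total expenditure and at the price $v(y)=p_i(z)+|y-z|$. So nobody pays less than before. Optimality of $p_i$ forces $H_{p_i}=v_{p_i}=q$ a.e.\ on $A_i$. As in the proof of Theorem \ref{unique}, this gives $p_i=q$.

In particular $p_i=v\le p_j$ on $\Gamma$, where $j$ is the other agent. The border values of the successive best responses are thus decreasing and $1$-Lipschitz, and they converge uniformly. By the formula for $q$ so do the strategies, and we conclude by Lemma \ref{basic}(iv).
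\end{proof}

\section{Concluding remarks and open problems}

For $\alpha>1$, $\alpha\ne2$, Theorem \ref{unique} determines the equilibrium profits, and it reduces the uniqueness of the strategies to that of the solutions of \eqref{mono}. We have not proved convergence of the iteration for these costs. The border prices still decrease, but Section \ref{secc} relies on the convexity of $c(x,\cdot)+P$, which we only have in the quadratic case. A natural class for an extension is that of the cross-curved costs considered in \cite{MRZ}.

For the quadratic cost, Theorem \ref{rate} leaves open the sharp rate at junctions of three or more territories, on rough borders, and inside the territories. The cyclic order is used in \eqref{monot}, and we do not know whether it can be replaced by any order in which each agent moves infinitely often.

Finally, it would be interesting to know whether Theorem \ref{unique} holds for positive densities with jumps, or without the condition \eqref{moments}. In the classical Bertrand game some condition of this kind is needed, since unbounded prices allow mixed equilibria with positive profits \cite{BM}.

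\end{document}
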